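# Almost Sure Identifiability of Latent Factor Models for Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian process transfer prior generates a density by passing uniform latent factors through a random function and adding normal noise. Any measure preserving change of the factors leaves the density unchanged, so the function appears impossible to learn. We show that, for Matérn priors, this ambiguity disappears outside a set of prior probability zero. With $k$ factors and smoothness greater than $k+1$, the density of one real-valued response determines $k$, the residual variance, and the entire transfer function up to permutations and reflections of the factors. In other words, a sufficiently smooth Matérn field on a cube is almost surely determined by the distribution of its values. The posterior for the transfer function is therefore consistent at prior-almost every truth. With one factor and half-integer smoothness, the condition is also necessary. In density regression, the marginal densities determine the joint density up to finitely many choices.

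## 1. INTRODUCTION

Nonlinear latent factor models represent a density as
$$
f_{\mu,\sigma}(y)=\int_{[0,1]^k}\phi_\sigma\{y-\mu(x)\}\,dx, \tag{1}
$$
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density and $\mu$ is an unknown transfer function. Kundu and Dunson (2011) took $k=1$, gave $\mu$ a Gaussian process (GP) prior, and called the result a Gaussian process transfer (GPT) prior. They counted freedom from label switching among its advantages over discrete mixtures, and suggested extensions to several factors. Pati, Bhattacharya and Dunson (2011), Zhou et al. (2017) and Plummer et al. (2021) obtained near minimax contraction rates. All of this theory concerns the density. We ask whether the data also determine $\mu$.

In the usual sense they do not, since $\mu$ and $\mu\circ T$ give the same density whenever $T$ preserves Lebesgue measure. This is the standard obstruction in nonlinear independent component analysis (Hyvärinen and Pajunen, 1999). Positive results there use auxiliary variables or restricted function classes (Khemakhem et al., 2020; Kivva et al., 2022). They also assume some form of injectivity, and hence at least as many observed variables as factors. For Bayesian learning, however, identifiability is needed only outside a prior null set (see Florens and Simoni, 2021).

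The closest result we know is that of Waksman (1987). He showed that a generic real analytic function on an interval is determined, within the analytic class and up to reflection, by the distribution of its values. This is the relevant class for a one factor model with squared exponential covariance. The result depends on analyticity, and in two or more variables even analytic functions can be deformed without changing their distribution. At the rough extreme, a Brownian path remains random given its occupation measure (Aldous, 1998; Warren and Yor, 1998). Pemantle et al. (2001) and Zhao and Zhao (2026) study what the angular occupation measure reveals about a Brownian path in higher dimensions.

In this article we show that (1) is almost surely identifiable under sufficiently smooth Matérn priors, for every number of factors, although only one variable is observed. The information lies in the roughness of the distribution of $\mu(x)$, which reveals the joint distribution of $\mu(x)$ and a power of $|\nabla\mu(x)|$. That distribution is itself rough, and reveals a further function of the derivatives. After $k$ rounds we have coordinates on the latent space, together with its Euclidean metric.

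The use of small scale variation to identify features of a Gaussian process goes back to Baxter (1956). Anderes and Chatterjee (2009) used it to recover a deformation from an observed field. In filtering, the quadratic variation of an observation can likewise serve as a second observation (Crisan, Kouritzin and Xiong, 2009). In those settings one sees where each value of the process is taken. Here the locations are entirely missing.

## 2. DENSITY ESTIMATION

### 2.1. Model Specification

Let $\mathcal X=[0,1]^k$ and
$$
y_i=\mu(x_i)+\epsilon_i,\qquad x_i\sim\mathrm{Uniform}(\mathcal X),\qquad \epsilon_i\sim N(0,\sigma^2),
$$
with $\mu$ continuous. Write $Q_\mu$ for the distribution of $\mu(x_i)$. Since $Q_\mu$ has compact support, $t^{-2}\log Ee^{ty_i}\to\sigma^2/2$ as $t\to\infty$. Dividing characteristic functions then gives
$$
f_{\mu,\sigma}=f_{\tilde\mu,\tilde\sigma}\iff \sigma=\tilde\sigma\ \text{ and }\ Q_\mu=Q_{\tilde\mu}. \tag{2}
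$$

Let $\mathcal G_k$ be the group of $2^kk!$ symmetries of $\mathcal X$, generated by coordinate permutations and the reflections $x_j\mapsto1-x_j$. These preserve both the likelihood and a centered isotropic prior, so we can only hope to recover $\mu$ up to $\mathcal G_k$.

The likelihood alone has many more symmetries. For $k\ge2$, the Hamiltonian flow $T_t$ of $x_1(1-x_1)x_2(1-x_2)$ is analytic and preserves $\mathcal X$ and its volume. The functions $\mu\circ T_t$ are as smooth as $\mu$, converge to $\mu$ as $t\to0$, and all give the same density.

### 2.2. Prior Specification

Given $\vartheta=(k,\alpha,v,\rho)$, let $\mu$ be a GP with a fixed mean function in $C^\infty(\mathbb R^k)$ and Matérn covariance
$$
(2\pi)^{-k}\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega,\qquad S(\omega)=v(\rho^2+|\omega|^2)^{-s/2},\qquad s=2\alpha+k .
$$
The paths belong to $C^t$ for all $t<\alpha$. We allow any prior on $\vartheta$, so the number of factors may be unknown. Let $\Pi^*$ be the resulting prior on $\mu$. The scale $\sigma$ has an arbitrary independent prior on $(0,\infty)$.

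We call the model *almost surely identifiable* if there is a Borel set $\Omega$, with $\Pi^*(\Omega)=1$, such that for all $\mu,\tilde\mu\in\Omega$,
$$
f_{\mu,\sigma}=f_{\tilde\mu,\tilde\sigma}\ \Longrightarrow\ \tilde\sigma=\sigma,\quad \tilde k=k,\quad \tilde\mu=\mu\circ R\ \text{ for some }R\in\mathcal G_k .
$$

## 3. THEORETICAL PROPERTIES

We first need some notation. The $m$-jet $j^m\mu(x)=(\partial^\gamma\mu(x))_{|\gamma|\le m}$ takes values in a Euclidean space $J^m$ with coordinates $z_\gamma$. For a smooth function $F$ on an open subset of $J^m$, put $F_\gamma=\partial F/\partial z_\gamma$ and, for $\zeta\in\mathbb R^k\setminus\{0\}$,
$$
P(z,\zeta)=\sum_{|\gamma|=m}F_\gamma(z)\zeta^\gamma,\qquad G(z,\zeta)=vP(z,\zeta)^2|\zeta|^{-s}. \tag{3}
$$
A point $x\in\mathcal X$ is *critical* for a function $h$ if $\sum_i x_i(1-x_i)\{\partial_ih(x)\}^2=0$. This includes the critical points of the restrictions of $h$ to the faces of the cube.

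Our first result computes the high frequency energy of a weighted distribution of $F(j^m\mu(x))$.

**Theorem 1.** *Fix $\vartheta$ and an integer $m\ge0$ with $\alpha>m+1$. Let $F\in C_c^\infty(J^m)$ and $A\in C_c^\infty(J^m\times\mathbb R^k)$ be real, and put*
$$
h(x)=F(j^m\mu(x)),\qquad I(\xi)=\int_{\mathcal X}A(j^m\mu,\nabla h)\,e^{i\xi h}\,dx .
$$
*Let $K_0$ be the projection of the support of $A$ on $J^m$, and let $K=\{x\in\mathcal X:j^m\mu(x)\in K_0\}$. On the event that $h$ has no critical point in $K$,*
$$
\frac1N\int_N^{2N}\xi^{s-2m-2}|I(\xi)|^2d\xi\ \longrightarrow\ \int_K\big\{(A-\zeta\cdot\nabla_\zeta A)^2G\big\}(j^m\mu,\nabla h)\,dx
$$
*in probability as $N\to\infty$.*

To see how this is used, ignore cutoffs and take $h=\mu$ and $A=W(\mu)$. Then $I$ is the Fourier transform of $W\,dQ_\mu$, which the density determines. The limit is $\int W(\mu)^2v|\nabla\mu|^{-s}dx$, so we learn the distribution of $\mu(x)$ weighted by $v|\nabla\mu|^{-s}$. Theorem 1 applies to this weighted distribution as well, and repetition gives all conditional moments of $v|\nabla\mu|^{-s}$ given $\mu$. This new variable can then take the role of $h$. Continuing in this way leads to our main result.

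**Theorem 2.** *If $\alpha>k+1$ with prior probability one, then the model is almost surely identifiable.*

For $k=1$ the condition is $\alpha>2$, which holds exactly when the Matérn covariance has four continuous derivatives. That is the covariance assumption in the strong consistency theorem of Kundu and Dunson (2011). Under such priors, the posterior learns the transfer function as well as the density.

**Theorem 3.** *Under the condition of Theorem 2, for prior-almost every $(k_0,\mu_0,\sigma_0)$ and every $\varepsilon>0$,*
$$
\Pi\Big(k=k_0,\ \min_{R\in\mathcal G_k}\|\mu-\mu_0\circ R\|_\infty<\varepsilon,\ |\sigma-\sigma_0|<\varepsilon\ \Big|\ y_1,\ldots,y_n\Big)\to1
$$
*almost surely under sampling from $f_{\mu_0,\sigma_0}$.*

Some smoothness is necessary, and continuous differentiability is not enough.

**Theorem 4.** *If $k=1$ and $\alpha\in\{1/2,3/2\}$, then the model is not almost surely identifiable.*

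The case $\alpha=1/2$ is the Brownian phenomenon mentioned in Section 1. Theorems 2 and 4 show that a one factor GPT prior with half-integer Matérn smoothness is almost surely identifiable if and only if $\alpha\ge5/2$.

## 4. LATENT FACTOR DENSITY REGRESSION

To include predictors $z_{i1},\ldots,z_{ip}$, Kundu and Dunson (2011) let all variables share one latent factor. With $k$ factors the model is
$$
y_i=\mu^{(0)}(x_i)+\epsilon_{i0},\qquad z_{ij}=\mu^{(j)}(x_i)+\epsilon_{ij},\quad j=1,\ldots,p,
$$
with independent errors $\epsilon_{ij}\sim N(0,\sigma_j^2)$. Given $k$, let the $\mu^{(j)}$ have independent priors as in Section 2.2, each with smoothness greater than $k+1$.

**Theorem 5.** *On a set of prior probability one, at most $(2^kk!)^p$ joint densities share any given collection of univariate marginal densities. On the same set, the marginal densities and the covariances $\mathrm{cov}(y_i,z_{ij})$, $j=1,\ldots,p$, determine $(\mu^{(0)},\ldots,\mu^{(p)})$ up to one common element of $\mathcal G_k$. They therefore determine $f(y\mid z)$.*

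In a copula model the marginals place no restriction on the dependence. Here, with one factor and one predictor, they leave at most two possibilities for the conditional density.

## 5. DISCUSSION

A Matérn prior fixes the small scale geometry of the transfer function, and enough of that geometry survives in the distribution of the response to recover the function. The conclusion holds for prior-almost every function, and says nothing about a particular one, such as the quantile function of a given density. We obtain no rates. We expect them to be very slow, because the normal residual damps the frequencies used in Theorem 1.

We have not determined the least smoothness needed when $k\ge2$, or treated values $\alpha\le2$ other than $1/2$ and $3/2$ when $k=1$. The squared exponential covariance with $k\ge2$ is also left open, since our argument needs a spectral density with a polynomial tail.

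## APPENDIX: PROOF OF RESULTS

**Proof of Theorem 1:**

*Step 1: splitting the process.* Put $\beta=\alpha-m>1$, $r=s-2m$ and $b=\min(1,\beta-1)/2$. Let $M=N^{1-\delta}$, where $\delta>0$ is so small that
$$
\delta(r+2\beta)<2(\beta-1),\qquad \delta(r+2)<1,\qquad \delta s<b .
$$
Write $\mu=\mu_L+\mu_H$ as a sum of independent processes, where $\mu_H$ is centered with spectral density $S1_{\{|\omega|>M\}}$. A component of $\mu$ with frequencies in $\{2^j\le|\omega|<2^{j+1}\}$ has expected $C^t(\mathcal X)$ norm $O(j^{1/2}2^{j(t-\alpha)})$, by the usual bound for Gaussian suprema. Summing over $j$ gives, for each $n\ge1$,
$$
\|\mu_H\|_{C^{m+1}}=o_P(1),\qquad \|\mu_L\|_{C^{m+1+b}}=O_P(1),\qquad \|\mu_L\|_{C^{m+1+n}}=O_P(M^n). \tag{4}
$$

Let $h_L=F(j^m\mu_L)$, and define the vector field $X$ by $X_i=x_i(1-x_i)\partial_ih_L$. On the event in the theorem there are a random $c>0$ and a neighborhood $K'$ of $K$ in $\mathcal X$ such that, outside events of vanishing probability,
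$$
\{x:j^m\mu_L(x)\in K_0\}\subset K',\qquad X\cdot\nabla h_L\ge c\ \text{ on }K'. \tag{5}
$$
The constants below may depend on $c$, $K'$ and the bounds in (4). They are bounded in probability, and the estimates are uniform in $\xi\in[N,2N]$.

Let $U(x)$ be the jet $j^{m+1}\mu_H(x)$ with its coordinates of order at most $m$ multiplied by $N$. It is a stationary Gaussian field with
$$
E|U(x)|^2\lesssim N^2M^{-2\beta}\to0,
$$
and its spectral density matrix has norm $O(N^2M^{-r})$.

Put $z(x)=j^{m+1}\mu_L(x)$. Since $\nabla h$ is a function of $j^{m+1}\mu$, we can write
$$
A(j^m\mu,\nabla h)e^{i\xi h}=e^{i\xi h_L}\,\Theta(z,U)
$$
for a deterministic smooth function $\Theta$ depending on $N$ and $\xi$. With primes denoting the coordinates of order at most $m$,
$$
\xi\{F(z'+U'/N)-F(z')\}=\frac{\xi}{N}\int_0^1\nabla F(z'+tU'/N)\cdot U'\,dt .
$$
Hence, for $z$ in a bounded set, each partial derivative of $\Theta$ is bounded by a polynomial in $|U|$, uniformly in $N$ and $\xi$. Decompose
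$$
\Theta(z,U)=\bar\Theta(z)+\nabla_U\Theta(z,0)\cdot U+\varrho(z,U),\qquad \bar\Theta(z)=E\,\Theta(z,U(0)).
$$
We show that only the linear term contributes.

*Step 2: the mean and the remainder.* Choose a smooth $\psi$ equal to one near $K$, whose support meets $\mathcal X$ only inside $K'$. Where $\psi\ne1$, the jet $j^m\mu_L$ stays a positive distance from $K_0$. There $\Theta$ vanishes unless $|U|\gtrsim N$, so $\bar\Theta=O(N^{-n})$ for every $n$.

The field $X$ is tangent to the faces of $\mathcal X$. Thus, for amplitudes $a$ supported in $K'$, integration by parts has no boundary term:
$$
\int_{\mathcal X}a\,e^{i\xi h_L}dx=-\frac1{i\xi}\int_{\mathcal X}\mathrm{div}\Big(\frac{aX}{X\cdot\nabla h_L}\Big)e^{i\xi h_L}dx .
$$
Start with $a=\psi\,\bar\Theta(z(\cdot))$ and repeat $n$ times. By (4) and (5), the integral is $O\{(M/N)^n\}$. So $\bar\Theta$ contributes less than any negative power of $N$ to $I(\xi)$.

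Given $\mu_L$, the integral $\int e^{i\xi h_L}\varrho\,dx$ has mean zero. Also $\nabla_U\varrho$ vanishes at $U=0$. The Gaussian Poincaré inequality therefore bounds the conditional second moment of this integral by a constant times
$$
N^2M^{-r}\int_{\mathcal X}E\big(|\nabla_U\varrho|^2\mid\mu_L\big)dx\ \lesssim\ N^2M^{-r}\cdot N^2M^{-2\beta}=o(N^{2-r}).
$$
This term is negligible as well.

*Step 3: the variance of the linear term.* For $u\in L^2(\mathcal X)$ and $|\gamma|\le m+1$,
$$
E\Big|\int u\,\partial^\gamma\mu_H\,dx\Big|^2\lesssim M^{2|\gamma|-s}\|u\|_2^2. \tag{6}
$$
Consequently, up to terms of conditional variance $O(N^2M^{-r-2})=o(N^{2-r})$, the linear contribution to $I(\xi)$ is
$$
\Lambda(\xi)=\int_{\mathcal X}e^{i\xi h_L}\sum_{|\gamma|=m}F_\gamma\,(i\xi A+\nabla_\zeta A\cdot\nabla)\,\partial^\gamma\mu_H\,dx,
$$
with coefficients evaluated at $(j^m\mu_L,\nabla h_L)$. Collecting terms, write
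$$
\Lambda(\xi)=\sum_{|\gamma|\in\{m,m+1\}}(i\xi)^{m+1-|\gamma|}\int u_\gamma\,\partial^\gamma\mu_H\,dx,\qquad u_\gamma=1_{\mathcal X}\,c_\gamma e^{i\xi h_L}.
$$
The real functions $c_\gamma$ are supported in $K'$ and bounded in $C^b(\mathcal X)$. They satisfy
$$
\sum_\gamma c_\gamma\,(-\nabla h_L)^\gamma=(-1)^m\{P\,(A-\zeta\cdot\nabla_\zeta A)\}(j^m\mu_L,\nabla h_L). \tag{7}
$$

Let $q(D/\xi)$ denote the Fourier multiplier with symbol $q(\omega/\xi)$. Plancherel's identity gives
$$
\xi^{r-2}E\big(|\Lambda(\xi)|^2\mid\mu_L\big)=\sum_{\gamma,\gamma'}\langle q_{\gamma\gamma'}(D/\xi)u_\gamma,u_{\gamma'}\rangle, \tag{8}
$$
where $q_{\gamma\gamma'}(\eta)=\xi^sS(\xi\eta)(-\eta)^{\gamma+\gamma'}1_{\{|\eta|>M/\xi\}}$. Since $2m+2<s$, we have $\|q_{\gamma\gamma'}\|_\infty\lesssim N^{\delta s}$.

For every $\varphi\in C_c^\infty(\mathbb R^k)$,
$$
\|\varphi(D/\xi)u_\gamma-\varphi(\nabla h_L)u_\gamma\|_2\lesssim N^{-b}. \tag{9}
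$$
To see this, write $\varphi(\eta)=\int\check\varphi(w)e^{i\eta\cdot w}dw$ and integrate the bound
$$
\|u_\gamma(\cdot+w/\xi)-e^{iw\cdot\nabla h_L}u_\gamma\|_2\lesssim N^{-b}(1+|w|)^2
$$
against $|\check\varphi|$. This bound holds because $c_\gamma$ and $\nabla h_L$ are $b$-Hölder, and because the set where exactly one of $x$ and $x+w/\xi$ lies in $\mathcal X$ has volume $O(|w|/N)$.

By (5), we may choose $\varphi\in C_c^\infty(\mathbb R^k\setminus\{0\})$ equal to one on an annulus containing $\nabla h_L(K')$. By (9), the part $(1-\varphi)q_{\gamma\gamma'}$ contributes $O(N^{\delta s-b})=o(1)$ to (8). The part $\varphi q_{\gamma\gamma'}$ converges uniformly to the smooth function $\varphi(\eta)v|\eta|^{-s}(-\eta)^{\gamma+\gamma'}$. Apply (9) to this function and use (7) and (4). It follows that (8) converges to the limit stated in the theorem.

*Step 4: concentration.* Given $\mu_L$, the function $Y(\xi)=N^{-1/2}\xi^{r/2-1}\Lambda(\xi)$ is a centered Gaussian element of $L^2([N,2N];\mathbb C)$, regarded as a real Hilbert space.

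On $K'$ the gradients $\nabla h_L$ are equicontinuous and bounded away from zero. Hence the image under $h_L$ of Lebesgue measure on $K'$ has a bounded density. By Plancherel's identity,
$$
\Big\|c_\gamma\int w(\xi)e^{i\xi h_L}d\xi\Big\|_{L^2(\mathcal X)}\lesssim\|w\|_2 .
$$
Together with (6), this bounds the operator norm of the covariance of $Y$ by a constant times $N^{-1}N^{r-2}N^2M^{-r}=N^{\delta r-1}$. Thus
$$
\mathrm{var}(\|Y\|^2\mid\mu_L)\lesssim N^{\delta r-1}E(\|Y\|^2\mid\mu_L)\to0 .
$$
Steps 2 and 3 and the triangle inequality in $L^2[N,2N]$ complete the proof. ∎

**Proof of Theorem 2:**

Almost surely $\mu\in C^{k+1}$. Since $S>0$, the jets of order $k+1$ at finitely many distinct points have a nondegenerate joint normal law given $\vartheta$. We use the following form of Bulinskaya's lemma (compare Azaïs and Wschebor, 2009, Chapter 6).

**Lemma 1.** *Let $Z(t)$ be a continuous Gaussian field with nondegenerate marginals on a $j$-dimensional manifold. Let $\Upsilon(t,z)\in\mathbb R^n$, with $n>j$, be smooth on an open set and a submersion in $z$. Suppose that $j$ given components of $\Upsilon(t,Z(t))$ are almost surely locally Lipschitz where defined. Then almost surely $\Upsilon(t,Z(t))$ has no zero.*

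*Proof.* It suffices to consider zeros with $(t,Z(t))$ in a fixed compact subset of the domain, on the event that the Lipschitz constants near that subset are at most a fixed $L$. For fixed $t$, the probability that $(t,Z(t))$ lies in a slightly larger compact set and $|\Upsilon_i|\le\varepsilon_i$ for all $i$ is $O(\prod_i\varepsilon_i)$.

Fix $\eta\in(0,1)$. If there is a zero, then for all small $\varepsilon$ one of the $O(\varepsilon^{-j})$ points of an $\varepsilon$-net has the $j$ given components bounded by $L\varepsilon$ and the others bounded by $\eta$. By Fatou's lemma this has probability $O(\eta)$. Let $\eta\to0$. ∎

*Step 1: a sequence of features.* We define smooth functions $F_m$ on open sets $O_m\subset J^m$, for $0\le m\le k$. Let $P_m$ and $G_m$ be associated with $F_m$ by (3). Start with $O_0=\mathbb R$ and $F_0(z)=z$.

Given $F_m$, and a jet $z\in J^{m+1}$ whose lower order part lies in $O_m$, let $\zeta_m(z)\in\mathbb R^k$ have coordinates $\sum_{|\gamma|\le m}(F_m)_\gamma(z)\,z_{\gamma+e_i}$. Set
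$$
O_{m+1}=\{z:\zeta_m(z)\neq0,\ P_m(z,\zeta_m(z))\ne0\},\qquad F_{m+1}(z)=G_m(z,\zeta_m(z)).
$$
The chain rule gives $P_{m+1}(z,\omega)=P_m(z,\omega)\,\omega\cdot\nabla_\zeta G_m$. Homogeneity gives $\zeta\cdot\nabla_\zeta G_m=-(s-2m)G_m\ne0$ on $O_{m+1}$. By induction, $P_m(z,\cdot)$ is a nonzero polynomial for every $z\in O_m$.

The vector $\zeta_m(z)$ is affine in the coordinates of order $m+1$. Its linear part sends $(\omega^\gamma)_{|\gamma|=m+1}$ to $P_m(z,\omega)\omega$, and these vectors span $\mathbb R^k$. Hence
$$
\text{for fixed coordinates of order at most } m,\ \ \zeta_m\ \text{is an affine surjection onto }\mathbb R^k. \tag{10}
$$

On $\mathcal X_m=\{x\in\mathcal X:j^m\mu(x)\in O_m\}$ define
$$
h_m=F_m(j^m\mu),\qquad \Psi_m=(h_0,\ldots,h_m).
$$
Thus $h_0=\mu$, $h_1=v|\nabla\mu|^{-s}$ and $\nabla h_m=\zeta_m(j^{m+1}\mu)$.

For $m<k$ and $\ell\in\mathbb R^m\times\{1\}$, put $g_\ell=G_m(j^m\mu,\nabla(\ell\cdot\Psi_m))$. The function $\sum_i\ell_iF_i$ has the same polynomial $P_m$ as $F_m$, so it also satisfies (10). When $\ell=(0,\ldots,0,1)$, we have $g_\ell=h_{m+1}$ on $\mathcal X_{m+1}$.

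Call a compact box $B\subset\mathbb R\times(0,\infty)^m$ *$\ell$-regular* if $\Psi_m^{-1}(B)$ is compact and contains no critical point of $\ell\cdot\Psi_m$.

*Step 2: the set $\Omega$.* The following five properties hold almost surely.

**(P1)** *For almost every $x$, we have $x\in\mathcal X_k$ and the vectors $\nabla h_0(x),\ldots,\nabla h_{k-1}(x)$ are linearly independent.*

Fix $x$. The jet $j^m\mu(x)$ determines $P_m$ and $\nabla h_0,\ldots,\nabla h_{m-1}$ at $x$. Given this jet, $\nabla h_m(x)$ has a density by (10). Induction and Fubini's theorem give (P1). In particular, $\Psi_m(x)$ has an absolutely continuous law when $x$ is uniform and $m<k$.

**(P2)** *For $m<k$ and rational $\ell$, the critical values of $\ell\cdot\Psi_m$ on $\mathcal X_m$ form a Lebesgue null set.*

Fix $c\in\mathbb R$ and an open face of $\mathcal X$ of dimension $j\le k$. A critical point on that face with value $c$ solves $j+1$ equations in $j^{m+1}\mu$. These form a submersion by (10), and the jet is Lipschitz. Apply Lemma 1, and then Fubini's theorem in $c$.

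For the next property, fix for each rational box $B$ a countable set of smooth functions $W$, compactly supported in the interior of $B$ and uniformly dense among the continuous functions with such support. Put
$$
I_n(\xi)=\int W(\Psi_m)\,g_\ell^{\,n}\,e^{i\xi\,\ell\cdot\Psi_m}dx .
$$

**(P3)** *Along one deterministic sequence $N\to\infty$, not depending on $\vartheta$,*
$$
\frac1N\,\mathrm{Re}\int_N^{2N}\xi^{s-2m-2}I_n\overline{I_0}\,d\xi\ \to\ \{1+n(s-2m)\}\int W(\Psi_m)^2g_\ell^{\,n+1}dx \tag{11}
$$
*for all $m<k$, all $n\ge0$, all rational $\ell$, all $\ell$-regular rational boxes $B$, and all the chosen $W$.*

Take countably many cutoffs $\chi\in C_c^\infty(O_m\times(\mathbb R^k\setminus\{0\}))$ such that every compact subset of this domain lies in the interior of some set $\{\chi=1\}$. Let $A_n=\chi\,W(F_0,\ldots,F_m)\,G_m^n$. Choose $F\in C_c^\infty(J^m)$ equal to $\sum_i\ell_iF_i$ near the projection of the support of $\chi$.

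If $B$ is $\ell$-regular, one of these cutoffs equals one near all the points $(j^m\mu,\nabla(\ell\cdot\Psi_m))$ with $\Psi_m\in B$. At those points
$$
A_n-\zeta\cdot\nabla_\zeta A_n=\{1+n(s-2m)\}A_n .
$$
Theorem 1, applied to $A_n+A_0$ and $A_n-A_0$, gives (11) in probability on the event that $B$ is $\ell$-regular. This holds for each $\vartheta$, and hence under the joint prior. A diagonal subsequence gives almost sure convergence for all the countably many choices.

Write $H$ for the Hessian of $\mu$. The orthogonal group acts on 2-jets by $(\mu,\nabla\mu,H)\mapsto(\mu,R\nabla\mu,RHR^\top)$.

**(P4)** *Distinct points of $\mathcal X$ have 2-jets in distinct orbits.*

The triples $(x,x',R)$ with $x\ne x'$ in $\mathbb R^k$ form a manifold of dimension $2k+k(k-1)/2$. Equality of the jets imposes $1+k+k(k+1)/2$ equations, which is one more. For $k\ge2$ all are Lipschitz, and for $k=1$ the first two are. Lemma 1 applies.

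**(P5)** *If $k\ge2$, then for almost every pair $x,x'$, the map*
$$
\iota=(\mu,\ |\nabla\mu|^2,\ \mathrm{tr}H,\ \ldots,\ \mathrm{tr}H^k)
$$
*has rank $k$ at every point of the segment $[x,x']$.*

Fix a segment. The 2-jets with zero gradient or a repeated Hessian eigenvalue form a finite union of submanifolds of codimension at least two. By Lemma 1, the jets along the segment avoid them. Elsewhere, a loss of rank means that some unit vector $e$ satisfies
$$
e\cdot\nabla\mu=0,\qquad e\cdot H\nabla\mu=0,\qquad \mathrm{tr}(H^{n-1}\partial_eH)=0\quad(1\le n\le k).
$$
These $k+2$ equations form a submersion in the 3-jet. Indeed, we can vary in turn the gradient, the Hessian and the third derivatives, and $H^0,\ldots,H^{k-1}$ are linearly independent. The point on the segment and the vector $e$ supply $k$ parameters. For $k\ge3$ all the equations are Lipschitz, and for $k=2$ the first two are. Lemma 1 and Fubini's theorem give (P5).

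Choose a $\sigma$-compact set of pairs $(\vartheta,\mu)$, of probability one, on which $\mu\in C^{k+1}$ and (P1)–(P5) hold. Let $\Omega$ be its projection on $\mu$. The rest of the proof is deterministic. By (2), we may suppose that $\mu,\tilde\mu\in\Omega$ satisfy $Q_\mu=Q_{\tilde\mu}$, with $k\le\tilde k$. Tildes mark the objects belonging to $\tilde\mu$.

*Step 3: the features have the same laws.* We first claim that, for $m<k$ and rational $\ell$, almost every point of $\mathbb R\times(0,\infty)^m$ is interior to an $\ell$-regular box.

For $m=0$ this follows from (P2). For $m>0$, by induction, almost every $(y_0,\ldots,y_{m-1})$ is interior to a box $B'$ whose preimage is compact and has no critical point of $h_{m-1}$. On this preimage $G_{m-1}(j^{m-1}\mu,\nabla h_{m-1})$ is continuous. So $\Psi_m^{-1}(B'\times B'')$ is compact for each compact interval $B''\subset(0,\infty)$. The critical values of $\ell\cdot\Psi_m$ on this set form a compact null set, by (P2). Shrinking the box proves the claim.

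Smaller boxes remain regular, so we may choose rational boxes that are regular for both $\mu$ and $\tilde\mu$.

Take $m=n=0$ in (11), with $\int W^2dQ_\mu>0$. The function $I_0$ is the same for $\mu$ and $\tilde\mu$, and both limits are finite and positive. Hence $s=\tilde s$.

Now suppose that $\Psi_m$ and $\tilde\Psi_m$ have the same law, where $m<k$. This is true for $m=0$. Fix a rational $\ell$ and a rational box $B$ that is $\ell$-regular for both functions. On the interior of $B$, let $\lambda_n$ be the image of $g_\ell^{\,n}dx$ under $\Psi_m$.

The left side of (11) depends only on $\lambda_n$ and $\lambda_0$, and its limits determine $\lambda_{n+1}$. Since $\lambda_0=\tilde\lambda_0$, we get $\lambda_n=\tilde\lambda_n$ for all $n$. The functions $g_\ell$ and $\tilde g_\ell$ are bounded over $B$, so these moments determine their conditional laws. The laws of $\Psi_m$ and $\tilde\Psi_m$ are absolutely continuous, so such boxes carry all their mass. Therefore
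$$
(\Psi_m,g_\ell)\ \text{ and }\ (\tilde\Psi_m,\tilde g_\ell)\ \text{ have the same law.} \tag{12}
$$
Taking $\ell=(0,\ldots,0,1)$ advances the induction. Thus (12) holds for all $m<k$, and $\Psi_k$ and $\tilde\Psi_k$ have the same law.

The law of $\Psi_k$ is singular in $\mathbb R^{k+1}$, because $\Psi_k$ is a $C^1$ function of $k$ variables. If $\tilde k>k$, the law of $\tilde\Psi_k$ would be absolutely continuous by (P1). Hence $\tilde k=k$.

*Step 4: the functions agree locally up to a similarity.* Put $\kappa=(v/\tilde v)^{1/s}$. We show that, near each point of a dense subset of $\mathcal X$, we have $\mu=\tilde\mu\circ T$ for a similarity $T$ of ratio $\kappa$.

Write $\Psi=\Psi_{k-1}$. For almost every interior point $x_0$, the following hold:

- $D\Psi(x_0)$ is invertible;
- $\Psi(x_0)$ is interior to a box with compact preimage under $\tilde\Psi$;
- $\Psi(x_0)$ is not the image under $\tilde\Psi$ of a boundary point, or of a point where $D\tilde\Psi$ is singular.

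These follow from (P1), the claim in Step 3, and Sard's theorem for $C^1$ maps between spaces of equal dimension. Hence there are finitely many local $C^1$ diffeomorphisms $T_1,\ldots,T_n$ such that
$$
\tilde\Psi^{-1}(\Psi(x))=\{T_1x,\ldots,T_nx\}
$$
for all $x$ near $x_0$. Comparing supports in (12) gives
$$
\prod_{j=1}^n\{g_\ell(x)-\tilde g_\ell(T_jx)\}=0
$$
for these $x$ and all rational $\ell$.

Each factor is analytic in $\ell\in\mathbb R^{k-1}\times\{1\}$, since the relevant gradients never vanish. So, for each $x$, one factor vanishes for all $\ell$. The neighborhood is thus covered by finitely many closed sets, on each of which one factor vanishes identically. The union of their interiors is dense. Work on one of these interiors, and let $T$ be the corresponding $T_j$.

If $k=1$, we have $v|\mu'|^{-s}=\tilde v|\tilde\mu'\circ T|^{-s}$ and $\mu=\tilde\mu\circ T$. Thus $|T'|=\kappa$, as required.

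If $k\ge2$, fix $x$ and put $L=(DT(x)^\top)^{-1}$. Let $P$ and $\tilde P$ be the polynomials $P_{k-1}$ at $x$ and $\tilde P_{k-1}$ at $Tx$. Then
$$
vP(\zeta)^2|\zeta|^{-s}=\tilde v\tilde P(L\zeta)^2|L\zeta|^{-s} \tag{13}
$$
on the affine hyperplane of vectors $\zeta=D\Psi(x)^\top\ell$. This hyperplane does not contain the origin. By homogeneity, evenness and continuity, (13) holds for all $\zeta\ne0$.

Take orthonormal vectors $e,e'$ with $P(e)\ne0$, and set $\zeta=e+te'$. The real polynomial $P(e+te')$ is nonzero and has degree at most $k-1$. So its square vanishes at $t=i$ to order at most $k-1<s/2$. Under analytic continuation in $t$, the left side of (13) is therefore unbounded as $t\to i$. This forces
$$
|Le|^2+2t\,Le\cdot Le'+t^2|Le'|^2
$$
to vanish at $t=i$. Hence $|Le|=|Le'|$ and $Le\perp Le'$ for a dense set of orthonormal pairs, and $DT(x)$ is a multiple of an orthogonal matrix.

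The identity $h_1=\tilde h_1\circ T$ shows that the multiple is $\kappa$. Finally, a $C^1$ map with orthogonal derivative is locally an affine isometry, since it and its local inverse are both 1-Lipschitz on small balls. So $T$ is locally a similarity of ratio $\kappa$.

*Step 5: the local similarities coincide.* Let $\hat\mu(x)=\tilde\mu(\kappa x)$ on $\hat{\mathcal X}=[0,1/\kappa]^k$. Apply Step 4, and apply it again with $\mu$ and $\tilde\mu$ exchanged. By continuity and compactness, $\mu$ and $\hat\mu$ have the same set of orbits of 2-jets.

By (P4), matching orbits defines a homeomorphism $T:\mathcal X\to\hat{\mathcal X}$ with $\mu=\hat\mu\circ T$. It agrees with each of the local isometries supplied by Step 4. Hence $T$ is a local isometry on a dense open set.

If $k=1$, then $|\mu'|=|\hat\mu'|\circ T$. So $T$ is $C^1$ with $|T'|=1$ on $\{\mu'\neq0\}$, and maps this set onto $\{\hat\mu'\ne0\}$. Both sets have full measure by (P1). Thus $T$ is a length preserving homeomorphism of intervals, and hence an isometry.

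If $k\ge2$, then $\iota=\hat\iota\circ T$. Let $x$ be an interior point where $\iota$ has rank $k$. The inverse function theorem, applied to $k$ suitable components of $\iota$, shows that $T^{-1}$ is $C^1$ near $Tx$. Its derivative is orthogonal on a dense set, and hence throughout. So $T$ is an affine isometry near $x$. Along a segment as in (P5), these affine isometries agree on overlaps and therefore coincide. Thus $|Tx-Tx'|=|x-x'|$ for almost all pairs, and by continuity for all pairs.

In both cases $T$ is an isometry from $[0,1]^k$ onto $[0,1/\kappa]^k$. So $\kappa=1$, $T\in\mathcal G_k$ and $\mu=\tilde\mu\circ T$. ∎

**Proof of Theorem 3:**

We use Doob's theorem (Doob, 1949; Miller, 2018). If the parameter ranges over a Borel subset of a Polish space, and the map from the parameter to the law of one real observation is measurable and one-to-one, then the posterior under independent sampling is consistent at prior-almost every parameter.

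The disjoint union of the spaces $C([0,1]^k)/\mathcal G_k$ is Polish. The image $\bar\Omega$ of $\Omega$ in it is $\sigma$-compact, and hence Borel. On $\bar\Omega\times(0,\infty)$ the map to $f_{\mu,\sigma}$ is continuous, and it is one-to-one by Theorem 2. ∎

**Proof of Theorem 4:**

We reverse a loop of the path, a device used for Brownian motion by Pemantle et al. (2001). Let $\Pi^*(\Omega)=1$, and fix $(v,\rho)$ for which $\Omega$ has conditional probability one. A smooth mean is a Cameron–Martin shift on $[0,1]$ and does not change null sets, so we take the mean to be zero. The squared norm of the reproducing kernel Hilbert space $\mathbb H$ is
$$
v^{-1}\!\int_{\mathbb R}(\rho^2u^2+u'^2)\quad(\alpha=1/2),\qquad v^{-1}\!\int_{\mathbb R}(\rho^4u^2+2\rho^2u'^2+u''^2)\quad(\alpha=3/2).
$$

For $\tau=(a,b)\in\mathcal T=[1/5,2/5]\times[3/5,4/5]$, let $R_\tau u(t)$ equal $u(a+b-t)$ on $[a,b]$ and $u(t)$ elsewhere. Define
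$$
V_\tau u=u(a)-u(b)\quad(\alpha=1/2),\qquad V_\tau u=\big(u(a)-u(b),\ u'(a)+u'(b)\big)\quad(\alpha=3/2).
$$
Then $R_\tau$ is an isometric involution of $\{u\in\mathbb H:V_\tau u=0\}$. It therefore preserves the conditional law $\Pi_\tau$ of $\mu$ given $V_\tau\mu=0$.

We claim that $\Pi_\tau(\Omega)=1$ for almost every $\tau$. For $\tau'=(a',b')\neq\tau$, put
$$
\delta=\max(|a-a'|,|b-b'|),\qquad w=a'+b'-a-b .
$$
If $u\in\mathbb H$ is annihilated by some linear functionals, then the conditional standard deviation of another functional $\lambda$, given those, is at least $|\lambda(u)|/\|u\|_{\mathbb H}$. We use two kinds of test function of bounded norm.

- Suppose $\delta=|a-a'|$; the other case is symmetric. Take $\delta^\alpha\psi\{(t-a')/\delta\}$, with $\psi$ smooth and supported in $(-1/2,1/2)$, and with $(\psi(0),\psi'(0))$ equal to $(1,0)$ or $(0,1)$.
- Take a smooth function equal to $t-a$ on $[1/5,2/5]$ and to $b-t$ on $[3/5,4/5]$.

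All of these are annihilated by $V_\tau$. Given $V_\tau\mu$, the first component of $V_{\tau'}\mu$ therefore has standard deviation $\gtrsim\max(\delta^\alpha,|w|)$. When $\alpha=3/2$, the second component, given also the first, has standard deviation $\gtrsim\delta^{1/2}$.

So the joint density of $(V_\tau\mu,V_{\tau'}\mu)$ is $O(\delta^{-1/2})$ when $\alpha=1/2$. When $\alpha=3/2$, it is at most a constant times
$$
\delta^{-1/2}\max(\delta^{3/2},|w|)^{-1}\le|a-a'|^{-3/4}|w|^{-5/6}.
$$
Both bounds are integrable over $\mathcal T^2$.

Let $\phi_\eta$ be the $N(0,\eta^2I)$ density on the range of $V_\tau$. The variables $Z_\eta=\int_{\mathcal T}\phi_\eta(V_\tau\mu)\,d\tau$ are then bounded in $L^2$. For bounded continuous $\Phi$, as $\eta\to0$,
$$
E\{\Phi(\mu)Z_\eta\}\to\int_{\mathcal T}p_\tau\int\Phi\,d\Pi_\tau\,d\tau ,
$$
where $p_\tau>0$ is the density of $V_\tau\mu$ at zero. The limit is bounded by a constant times $\{E\Phi(\mu)^2\}^{1/2}$. Hence $\int p_\tau\Pi_\tau\,d\tau$ is absolutely continuous with respect to the law of $\mu$, which proves the claim.

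For such a $\tau$, both $\mu$ and $R_\tau\mu$ belong to $\Omega$ with $\Pi_\tau$-probability one, and $Q_{R_\tau\mu}=Q_\mu$. Fix $t\in(a,b)$ other than the midpoint. Under $\Pi_\tau$, the variables $\mu(t)-\mu(a+b-t)$ and $\mu(0)-\mu(1)$ have positive variance. So almost surely $R_\tau\mu$ is neither $\mu$ nor $\mu(1-\cdot)$. ∎

**Proof of Theorem 5:**

By Theorem 2, on a set of probability one the marginals determine $k$, each $\sigma_j$, and each $\mu^{(j)}$ up to some $R_j\in\mathcal G_k$. A common symmetry does not change the joint density, so we may take $R_0$ to be the identity. This leaves at most $|\mathcal G_k|^p$ joint densities.

The marginals and covariances also determine $E(y_iz_{ij})=\int\mu^{(0)}\mu^{(j)}dx$. If $R\in\mathcal G_k$ is not the identity, then $\mu^{(j)}\circ R-\mu^{(j)}$ is almost surely nonzero. Since $S>0$, the variable
$$
\int_{\mathcal X}\mu^{(0)}\,(\mu^{(j)}\circ R-\mu^{(j)})\,dx
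$$
is a nondegenerate normal variable given $\mu^{(j)}$ and the hyperparameters. It is therefore almost surely nonzero. Outside these finitely many null events, equality of the covariances forces every $R_j$ to be the identity. ∎
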